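# Guaranteed Common Eigenvectors and Bayes-Optimal Quantum Measurements via Noisy Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a direction that is nearly an eigenvector of many matrices at once is a basic step in multi-group principal component analysis and source separation. The same objective governs the optimal measurement for learning a vector parameter from a quantum state. Existing methods for it are local or take time exponential in the number of matrices. For the measurement problem, the best known efficient guarantee is twice the Bayes risk.

We give polynomial-time approximation schemes for both problems. For any $m$ Hermitian $n\times n$ matrices, we find a unit vector whose total squared eigenvector residual is within a factor $1+\epsilon$ of the minimum, plus an additive tolerance $\delta$. The running time is $n^{O(1/\epsilon)}\mathrm{poly}(m,\log\frac1\delta)$, with no eigengap or near-commutativity assumption. From this we compute a $(1+\epsilon)$-optimal measurement for any prior, using only its first-moment operators. Under Gap-ETH, the exponent for common eigenvectors must grow polynomially in $1/\epsilon$. Unless P = NP, the Bayes risk has no fully polynomial scheme.

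## 1 Introduction

Many learning problems supply a family of matrices that are expected to share an eigenvector. Examples are the group covariances in partial common principal component analysis [10] and the cumulant matrices in source separation [4]. Estimated matrices share no exact eigenvector, so one looks for the best approximate one.

For Hermitian matrices $A_1,\dots,A_m$ and a unit vector $u$, set

$$V(u)=\min_{y\in\mathbb R^m}\sum_{i=1}^m\|A_iu-y_iu\|^2,\qquad v^*=\min_{\|u\|=1}V(u).$$

The number $2v^*$ is the squared Frobenius distance to the nearest Hermitian family with a common eigenvector. In quantum terms, $V(u)$ is the total variance of the observables $A_i$ in the state $u$.

**Many matrices.** For constant $m$ one can search over $y$. In learning applications, $m$ counts groups, views or parameters and is part of the input. We also want relative error, because $v^*$ is small when the model fits.

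**Learning from quantum data.** A learner receives a state $\rho_\theta$, chooses a measurement, and predicts $\theta$. Bayes-optimal classification is a semidefinite program (SDP) [27], and scalar regression has a closed form [21]. For vector regression, the best measurements for different coordinates are incompatible. As far as we know, the complexity of this problem was open, with no efficient guarantee below a factor of two [1, 17].

We solve both problems with one algorithm, which alternates between $u$ and $y$ while adding Gaussian noise to $y$.

### 1.1 Summary of Contribution

**Contribution to common eigenvectors.** We approximate $v^*$ within $1+\epsilon$ for every input family (Theorem 5.4). The algorithm also accepts an arbitrary additional quadratic form in the objective.

**Contribution to Bayesian estimation.** We compute a measurement whose risk is at most $R^*+\epsilon(R^*-R_0)$, up to the additive tolerance (Theorem 6.1). Here $R^*$ is the Bayes risk and $R_0\in[0,R^*]$ is explicit. This is stronger than a factor $1+\epsilon$.

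**Contribution to hardness.** Under Gap-ETH, the exponent $O(1/\epsilon)$ for common eigenvectors cannot be reduced to $o(\epsilon^{-1/2}/\log\frac1\epsilon)$. Computing the Bayes risk to inverse-polynomial accuracy is NP-hard (Section 7).

**Theorem 1.1 (Informal guarantee).** *For every fixed $\epsilon>0$, a $(1+\epsilon)$-optimal common eigenvector and a $(1+\epsilon)$-optimal Bayesian measurement can be found in randomized polynomial time.*

| Problem | Method | Time | Guarantee |
|---|---|---|---|
| Common eigenvector | local iteration [6, 14] | polynomial per step | local |
| | grid or polytope search [22] | exponential in $m$ | any accuracy |
| | **this paper** | $n^{O(1/\epsilon)}\mathrm{poly}(m)$ | $(1+\epsilon)v^*$ |
| Bayesian measurement | square-root measurement [1, 17] | closed form | $2R^*$ |
| | SDP on a grid of predictions [2] | exponential in $m$ | any accuracy |
| | **this paper** | $n^{O(1/\epsilon)}\mathrm{poly}(m)$ | $R^*+\epsilon(R^*-R_0)$ |

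**Table 1.** Comparison of guarantees. Additive tolerances and their logarithmic cost are omitted.

## 2 Related Work

**Local methods.** Alternating between $u$ and $y$ is used to compute variance uncertainty relations [6]. Li, Lu and Yu [14] minimize $V$ by a Riemannian approximate Newton method for almost commuting matrices. Law and Bernád [13] optimize Bayesian measurements over a variational family. These methods have no worst-case approximation ratio.

**Global methods.** Schwonnek, Dammeier and Werner [22] bound $v^*$ for two observables using polytopes. For larger families, the dimension of the polytopes grows with $m$. He and Kressner [11] jointly diagonalize nearly commuting families within a factor $O(n^{3.5}m)$ in norm. Their guarantee concerns a whole basis and does not approximate $v^*$.

**Measurement design.** The factor two for the square-root measurement appears in [1, 17]. Suzuki [23] gives an SDP lower bound on the Bayes risk. For the different, locally unbiased model, there is a sum-of-squares hierarchy [26], and attainability of the quantum Fisher information is NP-hard to decide [5].

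**Randomized methods.** We borrow from Ma, Shi and Steurer [15] the idea of combining a polynomially unlikely Gaussian event with matrix concentration. Used directly, that idea gives additive error, as do covering nets [3]. Our initialization has the form of algorithmic stochastic localization [8, 9]. Its potential function is that of matrix exponential weights [25].

## 3 Matrix & Gaussian Preliminaries

Vectors lie in $\mathbb R^n$ or $\mathbb C^n$, with $n\ge2$. For matrices, $\|\cdot\|$ is the operator norm. We write $L=1+\ln n$. Our algorithms use exact real arithmetic, elementary functions, Gaussian samples and Hermitian eigendecompositions.

**Means and residuals.** Define

$$A(y)=\sum_i y_iA_i,\quad S=\sum_iA_i^2,\quad H(y)=\sum_i(A_i-y_iI)^2,\quad \mu(u)=(u^*A_iu)_{i\le m}.$$

For unit $u$ we have $V(u)=u^*Su-\|\mu(u)\|^2$ and

$$u^*H(y)u=V(u)+\|y-\mu(u)\|^2.\tag{1}$$

We scale the input so that $\|S\|\le1$. Then $V(u)\le1$ and $\|\mu(u)\|\le1$.

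**Fact 1 (Lieb–Tropp [24]).** *For Hermitian $G,B_1,\dots,B_m$ and independent standard Gaussians $g_i$, put $X=\sum_i g_iB_i-\frac12\sum_iB_i^2$. Then $\mathbb E\operatorname{tr}e^{G+X}\le\operatorname{tr}e^G$. In particular, $\Pr[\lambda_{\max}(X)>\ln n+x]\le e^{-x}$.*

**Fact 2 (Gibbs states).** *For Hermitian $G$, let $F(G)=\ln\operatorname{tr}e^G$ and $\Omega=e^G/\operatorname{tr}e^G$. For Hermitian $X$ and unit $u$,*

$$F(G+X)\ge F(G)+\operatorname{tr}\Omega X,\qquad F(G)\ge u^*Gu,\qquad \operatorname{tr}\Omega G\ge F(G)-\ln n.$$

The first is the Peierls–Bogoliubov inequality. The last says that the entropy of $\Omega$ is at most $\ln n$.

**Fact 3 (Change of measure).** *If $\mathbb Q(E)\ge\frac12$, then $\mathbb P(E)\ge\frac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}$.*

This follows from data processing, which gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\ln(1/\mathbb P(E))-\ln2$.

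## 4 Common Eigenvector and Estimation Models

**Common eigenvectors.** Given an additional Hermitian matrix $C$, we minimize

$$f(u)=V(u)-u^*Cu$$

over unit vectors. The common eigenvector problem is the case $C=0$.

**Bayesian estimation.** Let $\theta\in\mathbb R^m$ be random with finite second moment, and let $\rho_\theta$ be a density matrix on $\mathbb C^n$. A strategy is a positive operator-valued measure $M$ on $\mathbb R^m$, of total mass $I$, whose outcome is the prediction. Its risk is

$$R(M)=\mathbb E\int\|\theta-y\|^2\operatorname{tr}[\rho_\theta M(dy)],\qquad R^*=\inf_MR(M).$$

The input consists of $\Gamma=\mathbb E\rho_\theta$ and $\Gamma_i=\mathbb E[\theta_i\rho_\theta]$. After restricting to the support of $\Gamma$, we have $\lambda:=\lambda_{\min}(\Gamma)>0$.

**Lemma 4.1 (Whitening).** *Put $A_i=\Gamma^{-1/2}\Gamma_i\Gamma^{-1/2}$ and $P(dy)=\Gamma^{1/2}M(dy)\Gamma^{1/2}$. Then*

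$$R(M)=R_0+\int\operatorname{tr}[H(y)P(dy)],\qquad R_0:=\mathbb E\|\theta\|^2-\operatorname{tr}\Gamma S\ge0.\tag{2}$$

*Proof.* Expanding the square gives

$$R(M)=\mathbb E\|\theta\|^2+\int\operatorname{tr}\big[(\|y\|^2I-2A(y))P(dy)\big].\tag{3}$$

Since $P$ has total mass $\Gamma$, this is the identity in (2). Now let $N_\theta=\Gamma^{-1/2}\rho_\theta\Gamma^{-1/2}$. Then

$$0\preceq\mathbb E[(\theta_iI-A_i)N_\theta(\theta_iI-A_i)]=\mathbb E[\theta_i^2N_\theta]-A_i^2.$$

Taking the trace against $\Gamma$ and summing over $i$ gives $R_0\ge0$. ∎

### 4.1 Difficulty of Relative Error

By (1), $v^*=\min_y\lambda_{\min}(H(y))$. This is a nonconvex problem in $m$ variables. A lucky Gaussian perturbation can halve the distance to the optimal $y$, with probability $n^{-O(1)}$. Repeating this at every scale would cost $n^{O(\log(1/v^*))}$, which can be exponential in the input length. Our initialization crosses all these scales at a total cost of $n^{O(1)}$.

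## 5 Noisy Alternating Minimization

The analysis has two parts. We first show that the iteration succeeds from a sufficient initialization, and then construct such an initialization.

### 5.1 Convergence under a Sufficient Initialization Condition

**Definition 5.1 (Sufficient initialization).** A pair $(a,\sigma)\in\mathbb R^m\times(0,\infty)$ is *sufficient* for a unit vector $u$ if $V(u)\le\sigma^2$ and $\|a-\mu(u)\|^2\le26\sigma^2$.

> **Algorithm 1: Noisy alternating minimization**
>
> Input: $A_1,\dots,A_m$, $C$, a pair $(a_0,\sigma)$, and $\epsilon\in(0,1]$.
>
> For $k=0,\dots,K=\lceil\log_2(4/\epsilon)\rceil$, with $\eta_k=2^{-k}$:
> 1. Draw $y_k\sim N\big(a_k,\frac{\eta_k^2\sigma^2}{8L}I_m\big)$.
> 2. Let $q_k$ be a unit eigenvector for the smallest eigenvalue of $(1+\eta_k)H(y_k)-C$.
> 3. Set $a_{k+1}=\mu(q_k)$.
>
> Return the $q_k$ with the smallest value of $f$.

**Theorem 5.2 (Conditional convergence).** *If $(a_0,\sigma)$ is sufficient for $u$, then with probability at least $n^{-O(1/\epsilon)}$, Algorithm 1 returns $q$ with $f(q)\le f(u)+\epsilon\sigma^2/2$.*

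The proof is in Appendix A. A successful step either finds a vector at least as good as $u$ or improves the bound on the distance to $\mu(u)$.

### 5.2 Sufficient Initialization: A Gibbs Walk

> **Algorithm 2: Gibbs walk**
>
> Input: $A_1,\dots,A_m$ and $\delta\in(0,\frac12]$.
>
> Set $T=1+L/\delta$, $\gamma=1/(512L\ln T)$, $t_k=(1+\gamma)^k$ and $h_k=\gamma t_k$. Draw $z_0\sim N(0,I_m)$.
>
> For each $k\ge0$ with $t_k<T$:
> 1. Let $\Omega_k$ be $\exp(A(z_k)-t_kS/2)$, normalized to trace one.
> 2. Set $a_k=(\operatorname{tr}\Omega_kA_i)_{i\le m}$.
> 3. Draw $z_{k+1}\sim N(z_k+h_ka_k,\,h_kI_m)$.
>
> Return all the $a_k$.

The walk has at most $2\gamma^{-1}\ln T=O(L\ln^2T)$ steps.

**Theorem 5.3 (Initialization).** *Fix a unit vector $u$ and let $\nu=\max\{V(u),\delta\}$. With probability at least $\frac14e^{-14L}$, some output of Algorithm 2 satisfies $\|a_k-\mu(u)\|^2\le26\nu$.*

This probability does not depend on $m$ or $\delta$. The proof is in Appendix B.

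### 5.3 Global Guarantee

**Theorem 5.4 (Main guarantee).** *Let $\|S\|\le1$, let $C$ be Hermitian, and let $\epsilon\in(0,1]$ and $\delta,\zeta\in(0,\frac12]$. In time $n^{O(1/\epsilon)}\mathrm{poly}(m,\log\frac1\delta,\log\frac1\zeta)$ one can find a unit vector $q$ such that, with probability at least $1-\zeta$,*

$$f(q)\le\min_{\|u\|=1}\big[f(u)+\epsilon V(u)\big]+\delta.\tag{4}$$

*For $C=0$, this gives $V(q)\le(1+\epsilon)v^*+\delta$.*

*Proof.* In one trial, run Algorithm 2. Then run Algorithm 1 from each of its outputs, with each $\sigma^2\in\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$.

Let $u$ attain the minimum in (4), and let $\nu=\max\{V(u),\delta\}$. One choice of $\sigma^2$ lies in $[\nu,2\nu]$. By Theorems 5.3 and 5.2, with probability at least $n^{-O(1/\epsilon)}$ the trial finds $q$ with

$$f(q)\le f(u)+\epsilon\nu\le f(u)+\epsilon V(u)+\delta.$$

Keep the best vector from $n^{O(1/\epsilon)}\log\frac1\zeta$ independent trials. ∎

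## 6 Bayes-Optimal Measurements

By Lemma 4.1, the best strategy with predictions in a finite set $Y$ solves the SDP

$$\Phi_Y=\min\Big\{\sum_{y\in Y}\operatorname{tr}H(y)P_y\ :\ P_y\succeq0,\ \sum_{y\in Y}P_y=\Gamma\Big\}.\tag{5}$$

The measurement is $M_y=\Gamma^{-1/2}P_y\Gamma^{-1/2}$. We find a small $Y$ by running the ellipsoid method on the dual, with Theorem 5.4 as an approximate separation oracle.

**Theorem 6.1 (Measurement guarantee).** *Given $\Gamma,\Gamma_1,\dots,\Gamma_m$, one can compute a measurement $M$ with finitely many outcomes such that, with probability at least $1-\zeta$,*

$$R(M)\le R^*+\epsilon(R^*-R_0)+\delta\,\mathbb E\|\theta\|^2.$$

*The running time is $n^{O(1/\epsilon)}\mathrm{poly}(m,\log\frac1{\lambda\delta\zeta})$.*

The proof is in Appendix C.

**Remark 6.2 (Explicit finite priors).** If the prior is listed as $N$ points, a weaker guarantee follows from the sampling argument of [12]. Let $Y$ contain all averages of $k$ support points, allowing repetition. Take any strategy and replace its prediction by the average of $k$ independent posterior samples. The new risk is $1+1/k$ times the expected posterior variance. Hence (5) achieves risk at most $(1+1/k)R^*$ with $|Y|\le N^k$.

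Theorem 6.1 needs no access to the support. It also remains informative for weak signals. For example, suppose $\rho_\theta=(1-\tau)I/n+\tau\rho'_\theta$ with $\tau\to0$. Then ignoring the data is already within a factor $1+O(\tau^2)$ of optimal. Our error term $\epsilon(R^*-R_0)$ is $O(\epsilon\tau^2)$, so it shrinks with the signal.

## 7 Limits of the Approximation Result

For a graph $G$ on $m$ vertices, let $\mathcal I(G)=\min_{s\in\{\pm1\}^m}\sum_{ij\in E}s_is_j$. We use the following standard consequence of randomized Gap-ETH [7, 16] and the linear-size reductions to Max-Cut [20]:

> There are constants $d\ge1$ and $c_0,c_1\in(0,1)$ such that no randomized $O(2^{c_1m})$-time algorithm estimates $\mathcal I(G)$ within $c_0m$ on graphs of maximum degree $d$.

**Theorem 7.1 (The exponent must grow).** *Under randomized Gap-ETH, there is no function $g$ for which $v^*$ can be approximated within $1+\epsilon$ in time $g(\epsilon)\,(nm)^{o(\epsilon^{-1/2}/\log(1/\epsilon))}$. This holds for real symmetric inputs, even when a sufficiently small inverse-polynomial additive tolerance is allowed.*

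**Theorem 7.2 (No fully polynomial scheme).** *Computing $R^*$ to inverse-polynomial relative accuracy is NP-hard, even for an explicit uniform prior with $\Gamma=I/n$.*

Both proofs are in Appendix D.

## 8 Conclusion

The best common eigenvector and the Bayes-optimal measurement both admit polynomial-time approximation schemes, for any number of matrices or parameters. The constant in our exponent is large, so we do not claim that the algorithms are practical.

Two questions remain. For common eigenvectors, the optimal exponent lies between roughly $\epsilon^{-1/2}$ and $\epsilon^{-1}$. For measurements, we have not excluded a running time of the form $g(\epsilon)\,\mathrm{poly}(n,m)$.

# Appendix

In Appendices A and B, fix the comparison vector $u$ and write

$$p=\mu(u),\qquad B_i=A_i-p_iI,\qquad B(\xi)=\sum_i\xi_iB_i,\qquad H=H(p)=\sum_iB_i^2.$$

Then

$$u^*B(\xi)u=0,\qquad u^*Hu=V(u),\qquad H(p+\xi)=H-2B(\xi)+\|\xi\|^2I.\tag{6}$$

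## A Conditional Convergence of Algorithm 1

**Lemma A.1 (One step).** *Let $\eta\in(0,1]$, $V(u)\le\sigma^2$ and $\|a-p\|^2\le26\eta\sigma^2$. Draw $y\sim N(a,s^2I)$ with $s^2=\eta^2\sigma^2/(8L)$. Let $q$ be a bottom unit eigenvector of $(1+\eta)H(y)-C$. With probability at least $e^{-210L/\eta}$,*

$$f(q)+\|\mu(q)-p\|^2\le f(u)+2\eta\sigma^2.\tag{7}$$

*Proof.* Let $E$ be the set of $y$ for which

$$2(1+\eta)B(y-p)\preceq\eta H+\eta\sigma^2I.$$

Suppose first that $y=p+sg$ with $g$ standard Gaussian. Put $\alpha=\eta/((1+\eta)s)$. By Fact 1, with probability at least $1-1/e$,

$$\alpha B(g)\preceq\tfrac12\alpha^2H+LI.$$

Multiply by $2(1+\eta)s/\alpha$. The coefficient of $H$ becomes $\eta$, and that of $I$ becomes $2(1+\eta)^2s^2L/\eta\le\eta\sigma^2$. So $E$ has probability at least $\frac12$ under $N(p,s^2I)$.

The divergence of this law from $N(a,s^2I)$ is $\|a-p\|^2/(2s^2)\le104L/\eta$. By Fact 3, the actual probability of $E$ is at least $\frac14e^{-208L/\eta}\ge e^{-210L/\eta}$.

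Now compare the Rayleigh quotients of $q$ and $u$. By (6), the scalar terms cancel and

$$(1+\eta)q^*Hq-2(1+\eta)q^*B(y-p)q-q^*Cq\le(1+\eta)V(u)-u^*Cu.$$

The right side is at most $f(u)+\eta\sigma^2$. On $E$, the left side is at least $q^*Hq-q^*Cq-\eta\sigma^2$. Applying (1) to $q^*Hq$ gives (7). ∎

### Proof of Theorem 5.2

Let $\mathcal G_k$ be the event that $f(q_j)\le f(u)$ for some $j<k$, or that $\|a_k-p\|^2\le26\eta_k\sigma^2$. The event $\mathcal G_0$ holds by assumption.

Condition on any history in $\mathcal G_k$. If the first alternative holds, it persists. Otherwise Lemma A.1 applies, and (7) holds for $q_k$ with probability at least $e^{-210L/\eta_k}$. In that case, either $f(q_k)\le f(u)$ or

$$\|a_{k+1}-p\|^2\le2\eta_k\sigma^2=4\eta_{k+1}\sigma^2.$$

Both outcomes imply $\mathcal G_{k+1}$.

At $k=K$, the same argument gives $\min_jf(q_j)\le f(u)+2\eta_K\sigma^2\le f(u)+\epsilon\sigma^2/2$. Since $\sum_{k\le K}1/\eta_k\le16/\epsilon$, the total probability is at least $e^{-O(L/\epsilon)}$. ∎

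## B Initialization by Algorithm 2

Let $K$ now be the first index with $t_K\ge1+L/\nu$. Since $\delta\le\nu\le1$, the algorithm generates $z_0,\dots,z_K$, and

$$K\le\frac{2\ln T}{\gamma},\qquad t_k\nu\le2L\ \ (k<K),\qquad t_K\nu\le(1+\gamma)(1+L).\tag{8}$$

Let $\mathbb P$ be the law of $(z_0,\dots,z_K)$ under Algorithm 2. Let $\mathbb Q$ be the law of a walk whose drift is $p$:

$$z_0\sim N(p,I),\qquad z_{k+1}=z_k+h_kp+\sqrt{h_k}\,g_k,$$

with independent standard Gaussian vectors $g_k$. Under both laws, $\Omega_k$ and $a_k$ are the same functions of $z_k$. **All expectations in this appendix are under $\mathbb Q$.**

Under $\mathbb Q$, the vector $w_k=z_k-t_kp$ has law $N(0,t_kI)$. The matrix

$$G_k=B(w_k)-t_kH/2$$

differs from $A(z_k)-t_kS/2$ by a multiple of $I$, so its Gibbs state is $\Omega_k$. Define

$$F_k=F(G_k),\qquad b_k=a_k-p=(\operatorname{tr}\Omega_kB_i)_i,\qquad e_k=\operatorname{tr}\Omega_kH\ge0.$$

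Facts 1 and 2, Jensen's inequality and (6) give

$$\mathbb EF_0\le\ln n,\qquad F_k\ge-t_k\nu/2.\tag{9}$$

**Lemma B.1 (Energy bound).** *For $k<K$, we have $\mathbb E(t_ke_k)^2\le256L^2$.*

*Proof.* Put $G'=B(w_k)/2-t_kH/8$ and $U=(\lambda_{\max}(G')-\ln n)_+$. Fact 1, applied to the matrices $\sqrt{t_k}B_i/2$, gives $\mathbb EU^2\le2$.

By Fact 2 and (9), $\operatorname{tr}\Omega_kG_k\ge-t_k\nu/2-\ln n$. Since $t_kH=8G'-4G_k$,

$$t_ke_k\le12\ln n+8U+2t_k\nu.$$

By (8), the right side has $L^2$ norm at most $12\ln n+8\sqrt2+4L\le16L$. ∎

**Lemma B.2 (Potential decrease).** *Conditionally on $z_0,\dots,z_k$,*

$$\mathbb E[F_{k+1}-F_k]\le-\tfrac18h_k\|b_k\|^2+\tfrac18h_k^2e_k^2.$$

*Proof.* Write $X=F_{k+1}-F_k$. We have $G_{k+1}=G_k+\sqrt{h_k}B(g_k)-h_kH/2$, so Fact 1 gives $\mathbb Ee^X\le1$. Fact 2 gives $X\ge\alpha-\beta$, where

$$\alpha=\sqrt{h_k}\langle b_k,g_k\rangle,\qquad\beta=h_ke_k/2\ge0.$$

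Thus $\alpha_+\le X_++\beta$, which implies $X_+^2\ge\alpha_+^2/2-\beta^2$. For all real $x$ we have $x\le e^x-1-x_+^2/2$. Therefore

$$\mathbb EX\le-\tfrac12\mathbb EX_+^2\le-\tfrac14\mathbb E\alpha_+^2+\tfrac12\beta^2.$$

Substituting $\mathbb E\alpha_+^2=h_k\|b_k\|^2/2$ proves the claim. ∎

### Proof of Theorem 5.3

Let $W=\sum_{k<K}h_k\|b_k\|^2$. Sum Lemma B.2 over $k$, and use (8), (9) and Lemma B.1:

$$\begin{aligned}\mathbb EW&\le8\ln n+4t_K\nu+256K\gamma^2L^2\\&\le8(L-1)+4(1+\gamma)(1+L)+L\\&\le13L.\end{aligned}$$

The chain rule for relative entropy now gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\|p\|^2+\tfrac12\mathbb EW\le7L.$$

By Markov's inequality, $\mathbb Q(W\le26L)\ge\frac12$. By Fact 3, $\mathbb P(W\le26L)\ge\frac14e^{-14L}$.

Finally, $\sum_{k<K}h_k=t_K-1\ge L/\nu$. So whenever $W\le26L$, some $k<K$ has $\|b_k\|^2\le26\nu$. ∎

## C Proof of Theorem 6.1

If $S=0$, predicting zero is optimal by (2). Otherwise rescale $\theta$ so that $\|S\|=1$. Then $\mathbb E\|\theta\|^2\ge\operatorname{tr}\Gamma S\ge\lambda$. Put $\Phi=R^*-R_0$ and $\delta'=\lambda\delta/4$.

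Program (5) and its dual are strictly feasible. Hence

$$\Phi_Y=\max\{\operatorname{tr}\Gamma C\ :\ C\preceq H(y)\text{ for all }y\in Y\}.\tag{10}$$

**The procedure.** Start with $Y=\{0\}$. Run the central-cut ellipsoid method on Hermitian matrices, starting from the Frobenius ball of radius $r_0=1/\lambda+2\sqrt n$ around $I$. At each center $C$, apply Theorem 5.4 with tolerance $\delta'$ to obtain $q$.

1. If $f(q)<0$, add $\mu(q)$ to $Y$ and keep the half-space $\{C':q^*C'q\le q^*Cq\}$.
2. If $f(q)\ge0$, keep the half-space $\{C':\operatorname{tr}\Gamma C'\ge\operatorname{tr}\Gamma C\}$.

Stop after $O(n^4\log(r_0/\delta'))$ cuts, when the ellipsoid has smaller volume than a ball of radius $\delta'$. Set the failure probability of each call so that all calls succeed with probability at least $1-\zeta$, and assume that they do.

**Cuts of the second kind.** At such a center, (4) gives $u^*Cu\le(1+\epsilon)V(u)+\delta'$ for all unit $u$. By (1), $C\preceq(1+\epsilon)H(y)+\delta'I$ for all $y$. Integrate against $P(dy)$ for an arbitrary strategy and use (2) to get

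$$\operatorname{tr}\Gamma C\le(1+\epsilon)\Phi+\delta'.\tag{11}$$

**The final set $Y$.** Suppose that $\Phi_Y>(1+\epsilon)\Phi+3\delta'$, and let $\widehat C$ attain (10). Since $0\in Y$, we have $\widehat C\preceq S\preceq I$. Therefore

$$\|I-\widehat C\|_F\le\operatorname{tr}(I-\widehat C)\le\lambda^{-1}\operatorname{tr}\Gamma(I-\widehat C)\le1/\lambda.$$

So the ball of radius $\delta'$ around $\widehat C-\delta'I$ lies in the initial ball. Every $C'$ in it satisfies $\widehat C-2\delta'I\preceq C'\preceq\widehat C$.

Such a $C'$ survives every cut of the first kind, because

$$q^*C'q\le q^*H(\mu(q))q=V(q)<q^*Cq.$$

It survives every cut of the second kind by (11), because $\operatorname{tr}\Gamma C'\ge\Phi_Y-2\delta'$. This contradicts the final volume.

Hence $\Phi_Y\le(1+\epsilon)\Phi+3\delta'$. Solve (5) to additive accuracy $\delta'$. By (2), the resulting risk is at most $R_0+(1+\epsilon)\Phi+4\delta'$, and $4\delta'\le\delta\,\mathbb E\|\theta\|^2$. ∎

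## D Hardness Results

### D.1 Absorbing a quadratic penalty

**Lemma D.1.** *Given $A_1,\dots,A_m$ and $D\succeq0$, let $v=\min_u[V(u)+u^*Du]$. One can construct $m+3$ Hermitian matrices of size $3n$ whose minimum total variance lies in $[v-1,v]$.*

*Proof.* Use $3\times3$ block matrices. Put $A_i'=A_i\oplus0\oplus0$. Let $A'_{m+1}$ have $D^{1/2}$ in blocks $(1,2)$ and $(2,1)$. With $\Lambda=1+\|\sum_{i\le m+1}(A_i')^2\|$, put $A'_{m+2}=5\Lambda(0\oplus I\oplus-I)$. Let $A'_{m+3}$ have $5\Lambda I$ in blocks $(2,3)$ and $(3,2)$. All other blocks are zero.

The vector $(u,0,0)$ has total variance $V(u)+u^*Du$, which gives the upper bound.

Now take a unit vector with squared mass $w$ outside the first block. The last two matrices contribute at least $25\Lambda^2(2w-w^2)\ge25\Lambda^2w$. The contribution of the other matrices is $6\Lambda$-Lipschitz on the sphere. The vector is within $\sqrt{2w}$ of a unit vector in the first block. Its total variance is therefore at least

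$$v-6\Lambda\sqrt{2w}+25\Lambda^2w\ge v-\tfrac{18}{25}.\qquad∎$$

### D.2 Proof of Theorem 7.1

Let $G$ have $m$ vertices and maximum degree $d$. Fix $\beta\in(0,\frac14]$, and set

$$\kappa=\frac{c_0}{64d^2},\qquad z_0=1-2\beta,\qquad x_0=\sqrt{1-z_0^2}\ge\sqrt{3\beta}.$$

Let $X_i,Z_i$ be the Pauli matrices acting on the $i$-th of $m$ qubits. For a unit vector $u$, write $\langle O\rangle=u^*Ou$, $x_i=\langle X_i\rangle$ and $z_i=\langle Z_i\rangle$. Define

$$\mathcal E(u)=\sum_i\big[1-x_i^2+2z_0(1-z_i)\big]+\kappa x_0^2\sum_{ij\in E}\big(1+\langle X_iX_j\rangle\big).$$

Put $\iota_i=1-x_i^2-z_i^2\in[0,1]$ and $\Delta_i=\iota_i+(z_i-z_0)^2$. Completing the square gives

$$\mathcal E(u)=\mathcal E_0+\sum_i\Delta_i+\kappa x_0^2\sum_{ij\in E}\langle X_iX_j\rangle,$$

where $\mathcal E_0=m(2z_0-z_0^2)+\kappa x_0^2|E|\le2m$.

**Lower bound for every $u$.** The reduced state of qubit $i$ has smaller eigenvalue at most $\iota_i/2$. By the Schmidt decomposition, $uu^*$ is within trace norm $\sqrt{2\iota_i}$ of a pure state in which qubit $i$ is unentangled. Hence

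$$|\langle X_iX_j\rangle-x_ix_j|\le3\sqrt{2\Delta_i}.$$

Also, $|x_i^2-x_0^2|\le\iota_i+2|z_i-z_0|\le3\sqrt{\Delta_i}$, and $|x_ix_j|$ lies between $x_i^2$ and $x_j^2$. Let $s_i\in\{\pm1\}$ be the sign of $x_i$, chosen arbitrarily if $x_i=0$. Then

$$|\langle X_iX_j\rangle-x_0^2s_is_j|\le8\big(\sqrt{\Delta_i}+\sqrt{\Delta_j}\big).$$

Sum over edges and use $\Delta-8d\kappa x_0^2\sqrt\Delta\ge-16d^2\kappa^2x_0^4$. This gives

$$\mathcal E(u)\ge\mathcal E_0+\kappa x_0^4\big(\mathcal I(G)-c_0m/4\big).\tag{12}$$

**A good vector in a small subspace.** Let $s$ attain $\mathcal I(G)$. The product state $\bigotimes_i(\sqrt{1-\beta}\,|0\rangle+s_i\sqrt\beta\,|1\rangle)$ has all $\Delta_i=0$, so its value is $\mathcal E_0+\kappa x_0^4\mathcal I(G)$.

Let $\Pi$ project onto the bit strings of weight at most $2\beta m$. By the Chernoff bound, the product state has squared mass at most $e^{-\beta m/3}$ outside this subspace. Since $\mathcal E$ is $O(m)$-Lipschitz, projecting and renormalizing changes its value by $o(1)$ as $m\to\infty$.

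**The instance.** On the range of $\Pi$, put $A_i=\Pi X_i\Pi$ and

$$D=mI-\sum_iA_i^2+\Pi\Big[2z_0\sum_i(I-Z_i)+\kappa x_0^2\sum_{ij\in E}(I+X_iX_j)\Big]\Pi.$$

Then $D\succeq0$, and $\mathcal E(u)=V(u)+u^*Du$ on this subspace.

Lemma D.1 now gives a real symmetric instance of dimension $n=2^{O(m\beta\log(1/\beta))}$. It is computable in time $\mathrm{poly}(n,m)$ and has $\|S\|=O(m^2)$ before normalization. Rounding its entries to $O(\log(nm))$ bits changes the optimum by $O(1)$. By (12) and the preceding construction,

$$|v^*-\mathcal E_0-\kappa x_0^4\mathcal I(G)|\le\kappa x_0^4c_0m/4+O(1).$$

Since $\mathcal I(G)\le0$, we have $v^*\le3m$ for large $m$. Take $\epsilon=\kappa c_0\beta^2/2$, so that $\epsilon v^*\le\kappa x_0^4c_0m/4$. A $(1+\epsilon)$-approximation, even with additional error $O(1)$, then determines $\mathcal I(G)$ within $c_0m$ for large $m$.

As $\beta\to0$, the exponent in the theorem is $o(1/(\beta\log\frac1\beta))$. For a sufficiently small constant $\beta$, the total running time is therefore $O(2^{c_1m})$, a contradiction. ∎

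### D.3 Proof of Theorem 7.2

We reduce from deciding whether a graph $G$ has a clique of size $r+1$, where $r\ge2$. As in [19], we use the Motzkin–Straus theorem [18]: for a graph with clique number $\omega$ and any probability vector $x$,

$$\sum_{ij\in E}x_ix_j\le\tfrac12(1-1/\omega).$$

**The graph.** At each vertex of $G$, attach a separate copy of the complement of the $(2r+1)$-cycle, identifying one of its vertices with that vertex. This gadget has three properties:

- Its clique number is $r$.
- Deleting any vertex leaves a graph that can be partitioned into two $r$-cliques.
- The rotations of an $r$-clique, each with weight $1/r$, cover every vertex with total weight one.

The resulting graph has clique number $\max\{\omega(G),r\}$. Let it have $n$ vertices and $m$ edges.

**The estimation problem.** For an edge $e=ij$, let $J_e$ have ones in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Let $\theta$ be a uniformly random signed coordinate vector in $\mathbb R^m$, and put

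$$\rho_\theta=\frac1n\Big(I+\sum_e\theta_eJ_e\Big).$$

Then $\Gamma=I/n$ and $A_e=J_e/m$.

**No clique of size $r+1$.** Apply Motzkin–Straus with $x_i=|u_i|^2$. It gives $\|\mu(u)\|^2\le2(1-1/r)/m^2$ for all unit $u$. Since $u^*(\|y\|^2I-2A(y))u\ge-\|\mu(u)\|^2$, equation (3) yields

$$R^*\ge R_1:=1-\frac{2(1-1/r)}{m^2}.$$

**A clique of size $r+1$ exists.** Give this clique weight one. Cover the remaining vertices by weighted $r$-cliques inside the gadgets, using the last two properties. We obtain weights $c_Q$ with $\sum_Qc_Q\mathbf 1_Q=\mathbf 1$.

Choose $Q$ with probability $c_Q|Q|/n$. Let $u$ have independent uniform entries $\pm|Q|^{-1/2}$ on $Q$ and zeros elsewhere. Then $\mathbb E\,uu^*=\Gamma$ and $\|\mu(u)\|^2=2(1-1/|Q|)/m^2$.

Assigning the prediction $\mu(u)$ to each $uu^*$ thus defines a valid measure $P$. By (3), its risk is

$$1-\mathbb E\|\mu(u)\|^2=R_1-\frac{2}{m^2nr}.$$

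The two cases differ by an inverse polynomial, and $R^*\le1$ in both. This proves the theorem. ∎
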